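\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SOR}{\mathrm{SOR}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Undecidability of synchronized output regulation for polynomial multi-agent systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies how hard it is to tell whether the local synchronized output regulation (SOR) problem is solvable. Xiang, Li and Wei reduced this question to the existence of $C^k$ solutions of the regulator equations of each agent. It is shown that their condition cannot be replaced by an effective one. Take polynomial agents with rational coefficients and a stabilizable and detectable linearization, and let the reference be a sinusoid. Then solvability by $C^k$ controllers is $\Sigma^1_1$-complete for each $2\le k\le\infty$, so it lies outside the arithmetical hierarchy. Solvability by $C^{k,1}$ controllers is $\Sigma^0_2$-complete. The problem remains undecidable when all control laws with bounded states and inputs are admitted. These lower bounds hold for quadratic agents of fixed dimension with one output and several inputs. For a fixed nonlinear exosystem of dimension four, solvability by $C^2$ controllers is undecidable even for single-input single-output polynomial agents of relative degree one. The results cover state feedback, output feedback and the leader-following case.
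\end{abstract}

\begin{center}
{\bf Keywords}\\
Synchronized output regulation, regulator equations, undecidability, multi-agent system.
\end{center}

\section{Introduction}

Output synchronization of non-identical agents is usually achieved in two steps. The agents first synchronize local copies of an exosystem, and each agent then tracks its own copy. For linear agents this design rests on the internal model principle \cite{Wieland}, and the second step is possible exactly when a linear matrix equation is solvable \cite{Francis}. Xiang, Li and Wei \cite{XLW} carried the design over to nonlinear agents on switching graphs. Their necessary and sufficient condition for local SOR is that the regulator equations of Isidori and Byrnes \cite{IB} have a $C^k$ solution, $k\ge2$, for every agent. Nonlinear regulation theory also underlies the network results in \cite{IMC,BDP}.

That condition asks for the existence of a function, and one would like to replace it by a test on the data of the agents. Partial tests are known. For square systems with a well-defined relative degree, hyperbolic zero dynamics is sufficient \cite{IB}. Power series solutions were studied in \cite{HR}, systems with nonhyperbolic zero dynamics in \cite{Huang}, and the computation of solutions for planar exosystems in \cite{AK}. These results do not decide the general case.

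As for negative results, undecidable control problems are surveyed in \cite{BT}. Recently Korda \cite{Korda} proved that Lyapunov stability of polynomial vector fields is undecidable, and Shevchenko, Liu and Liu \cite{SLL} proved the same for global asymptotic stability of homogeneous ones. These theorems do not settle the present question, in which stabilization is decided by the linearization. The closest work in method is that of Adler \cite{Adler} and of Denef and Lipshitz \cite{DL}, who reduced Diophantine problems to algebraic differential equations. The idea of forcing a parameter to be an integer through a linear differential equation comes from that literature. Accumulating a sum of squares as a penalty is also a known device, used for instance in \cite{Korda}. We know of no earlier undecidability result for the regulator equations.

This paper determines the exact logical complexity of the condition in \cite{XLW}, for polynomial agents and a harmonic exosystem like the one in its simulation example. The condition is $\Sigma^1_1$-complete (Theorem \ref{th1}). Hence it is not equivalent to any criterion made of decidable tests and finitely many quantifiers over the integers. This rules out criteria such as ``a rank condition holds at every order'' or ``some level of a semidefinite hierarchy is feasible''. For controllers with a Lipschitz highest derivative the problem is $\Sigma^0_2$-complete (Theorem \ref{th2}). Admitting arbitrary control laws with bounded signals does not restore decidability (Theorem \ref{th3}). The agents in these three theorems have several inputs. Theorem \ref{th4} gives undecidability for one input, one output and $C^2$ controllers, with a nonlinear exosystem.

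The main construction uses the amplitude of the reference as the time axis of a computation. As the amplitude decreases, a solution of the regulator equations has to walk along a branch of a prescribed tree. Arbitrarily large integers are stored as frequencies of very small oscillations. The main difficulty is to prevent these oscillations from vanishing by means of polynomial equalities alone.

Section \ref{sec2} states the problem. Section \ref{sec3} builds the agents and proves the theorems. Section \ref{sec4} treats networks with a leader, Section \ref{sec5} gives a small example, and Section \ref{sec6} concludes.

\section{Problem Statement}\label{sec2}
\subsection{Model}

There are $N$ agents with scalar outputs,
\begin{equation}\label{agent}
\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad y_i=h_i(x_i),\qquad f_i(0)=0,\quad h_i(0)=0 .
\end{equation}
An agent is \emph{polynomial} if $f_i,g_i,h_i$ are polynomial maps with rational coefficients. It is \emph{quadratic} if, in addition, $f_i$ has degree at most two, $g_i$ is constant and $h_i$ is linear. A \emph{pencil} is a sequence of quadratic agents, indexed by $n\in\N=\{0,1,\dots\}$, whose data are identical except for one coefficient, which equals $n$.

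The reference is $-q(w_0)$, where $\dot w_0=s(w_0)$. As in \cite{XLW}, agent $i$ runs the local exosystem
\begin{equation}\label{copies}
\dot w_i=s(w_i)+\sum_{j=1}^N a_{ij}^{\sigma(t)}(w_j-w_i).
\end{equation}
Here $\sigma$ switches, with a positive dwell time, among finitely many digraphs with nonnegative weights.

Two exosystems are used. The first is the harmonic oscillator
\begin{equation}\label{E1}
s(w)=(w^2,-w^1),\qquad q(w)=-w^1,\qquad w=(w^1,w^2)\in\R^2 .
\end{equation}
The second has state $w=(\omega_1,\omega_2)\in\mathbb C^2=\R^4$ and is given by
\begin{equation}\label{E2}
\dot\omega_1=\ii\omega_1,\quad \dot\omega_2=\ii(2+\beta(w))\omega_2,\quad \beta(w)=|\omega_1\omega_2|^6,\quad q(w)=-\operatorname{Re}(\omega_1+\omega_2).
\end{equation}
In both cases $S$ denotes the Jacobian of $s$ at the origin.

\subsection{Controllers}

Together with \eqref{copies}, each agent uses one of the following controllers.
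\begin{itemize}
\item[1)] \textbf{State feedback:} $u_i=\alpha_i(x_i,w_i)$.
\item[2)] \textbf{Output feedback:} $\dot z_i=\eta_i(z_i,w_i,y_i)$, $u_i=\alpha_i(z_i,w_i)$.
\end{itemize}
The maps $\alpha_i,\eta_i$ are defined near the origin and vanish there. They belong to a class $\mathcal C$, which is either $C^k$ with $2\le k\le\infty$, or $C^{k,1}$ (Lipschitz derivatives of order $k$) with $2\le k<\infty$. The controllers of \cite{XLW} are $C^k$ for some $k\ge2$, which amounts to $\mathcal C=C^2$.

\begin{definition}[Synchronized Regulator Problem]\label{def1}
Find controllers of class $\mathcal C$ such that
\begin{itemize}
\item[a)] with $w_i=0$, the origin of each controlled agent is exponentially stable;
\item[b)] for all sufficiently small initial states there is a solution $w_0$ of the exosystem with $w_i-w_0\to0$ and $y_i+q(w_0)\to0$ for all $i$.
\end{itemize}
\end{definition}

The requirement $w_i-w_0\to0$ is implicit in \cite{XLW}. Without it one could stabilize every agent and take $w_0=0$. The standing assumptions are those of \cite{XLW}.
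\begin{itemize}
\item[A1)] The origin of the exosystem is stable, and all nearby points are Poisson stable.
\item[A2)] The linearization of each agent at the origin is stabilizable.
\item[A3)] The linearization of each agent at the origin is detectable.
\item[A4)] For some $T$, the union graph over every time interval of length $T$ has a spanning tree.
\end{itemize}
Both \eqref{E1} and \eqref{E2} satisfy A1), since their orbits are periodic or quasi-periodic and have constant norm. The \emph{regulator equations} of an agent $(f,g,h)$ are
\begin{equation}\label{RE}
\frac{\partial\pi}{\partial w}s(w)=f(\pi(w))+g(\pi(w))c(w),\qquad h(\pi(w))+q(w)=0 .
\end{equation}
A solution is a pair $(\pi,c)$ defined near $w=0$ with $\pi(0)=0$ and $c(0)=0$.

\subsection{Degrees of undecidability}

A set $A\subseteq\N$ is $\Sigma^0_2$ if $n\in A$ can be written as $\exists a\,\forall b\,R(n,a,b)$ with $a,b\in\N$ and $R$ decidable. It is \emph{arithmetical} if some finite string of such quantifiers will do. It is $\Sigma^1_1$ if $n\in A$ says that there exists an infinite sequence of integers satisfying an arithmetical condition. A member of a class is \emph{complete} if every member of the class reduces to it by a computable map. Polynomial agents are identified with their integer codes. The following classical facts are used.
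\begin{itemize}
\item[F1)] Every recursively enumerable (r.e.) set of integer tuples has the form $\{U:\exists Z\ P(U,Z)=0\}$, where $P$ is a polynomial with integer coefficients. One may let the entries of $Z$ range over $\N$ or over $\Z$ (Davis, Putnam, Robinson and Matiyasevich \cite{Mat}).
\item[F2)] There is a uniformly decidable sequence of trees $T_n$, that is, prefix-closed sets of finite sequences of natural numbers, such that $\{n:T_n\text{ has an infinite branch}\}$ is $\Sigma^1_1$-complete. A $\Sigma^1_1$-complete set is not arithmetical (Kleene; see \cite{Rogers}).
\item[F3)] If $W_n$ is the $n$th r.e.\ subset of $\N$, then $\{n:W_n\text{ is finite}\}$ is $\Sigma^0_2$-complete. The halting set $\mathcal H$ is r.e., and its complement is not \cite{Rogers}.
\end{itemize}

\section{Main results}\label{sec3}
\subsection{Reduction to the regulator equations}

The first lemma is the criterion of \cite{XLW,IB}. A proof is included because the exact class of the solution matters below.

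\begin{lemma}\label{le1}
Assume A2)--A4). Take the exosystem \eqref{E1} with any of the classes $\mathcal C$, or \eqref{E2} with $\mathcal C=C^2$. For either kind of controller, the synchronized regulator problem is solvable in class $\mathcal C$ if and only if \eqref{RE} has a solution of class $\mathcal C$ for every agent.
\end{lemma}

\begin{proof}
\emph{Necessity.} Start all $w_i$ at the same point, so that the coupling vanishes. A controlled agent then has the form $\dot{\tilde x}=F(\tilde x,w)$, $\dot w=s(w)$, where $F$ is of class $\mathcal C$. By a), the matrix $A=\partial_{\tilde x}F(0,0)$ is Hurwitz.

For \eqref{E1}, the time-$2\pi$ map is of class $\mathcal C$, and $e^{2\pi A}$ does not have the eigenvalue $1$. By the implicit function theorem this map has a unique small fixed point $\tilde x=\Pi(w)$, and $\Pi$ is of class $\mathcal C$. By uniqueness, the graph of $\Pi$ is invariant. For \eqref{E2}, the center manifold theorem \cite{Carr} gives an invariant $C^2$ graph. On the graph the tracking error tends to zero along recurrent orbits, so it vanishes. The plant state and the input on the graph therefore solve \eqref{RE}.

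\emph{Sufficiency.} Since $w^Ts(w)=0$, the number $\max_i|w_i|$ does not increase. The field $\tilde s(w)=s(w)-Sw$ commutes with the rotations $e^{St}$. Hence $\tilde w_i=e^{-St}w_i$ satisfies \eqref{copies} with $\tilde s$ in place of $s$. On a small ball, $\tilde s$ has an arbitrarily small Lipschitz constant $\ell$.

Under A4), linear consensus is uniformly exponential \cite{LFM}, say with rate $\gamma$. Variation of constants and Gronwall's inequality give $\tilde w_i-\tilde w_j=O(e^{-\gamma t/2})$ for small $\ell$. Let $\Psi_t$ be the flow of $\tilde s$, which preserves norms. The derivative of $\Psi_{-t}(\tilde w_1(t))$ is $O(e^{(\ell-\gamma/2)t})$, so this point converges to some $w^*$. Then $w_0(t)=e^{St}\Psi_t(w^*)$ solves the exosystem, and $w_i-w_0=O(e^{(2\ell-\gamma/2)t})\to0$.

Now use the controllers of \cite{XLW}. The state feedback is $u=c(w_i)+K(x-\pi(w_i))$. For output feedback, $x$ is replaced in this formula by the state of the observer $\dot z=f(z)+g(z)u+L(h(z)-y)$. By A2) and A3), the gains can be chosen so that $A$ is Hurwitz. This gives a), and small initial states yield small trajectories. Put $\Pi=\pi$ or $\Pi=(\pi,\pi)$, respectively. Then $\Pi(w_0)$ solves $\dot{\tilde x}=F(\tilde x,w_0)$. The difference $\delta=\tilde x-\Pi(w_0)$ satisfies $\dot\delta=(A+\Delta(t))\delta+O(|w_i-w_0|)$ with $\Delta$ uniformly small. Thus $\delta\to0$, which gives b).
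\end{proof}

For the exosystem \eqref{E1}, let $\SOR(\mathcal C)$ be the set of polynomial agents satisfying A2) and A3) for which a network of $N$ copies is solvable in class $\mathcal C$. By Lemma \ref{le1}, this set does not depend on $N$, on the graph satisfying A4), or on the kind of controller. A heterogeneous network is solvable exactly when all its agents belong to it.

\subsection{Quadratic agents that impose differential constraints}

From here through Section \ref{secmain} the exosystem is \eqref{E1}. Only one agent is involved, so we write $w=(w_1,w_2)$ for the two coordinates. Put
\[
\omega=w_1-\ii w_2=re^{\ii\theta},\qquad \rho=r^2,\qquad \lambda=1/\rho,\qquad \D=w_2\partial_{w_1}-w_1\partial_{w_2}=\partial_\theta .
\]
Thus $\D$ is the derivative along the exosystem, and $\D\omega=\ii\omega$. Functions of $w$ are defined on a disc about the origin, which may be shrunk. All circles are centered at the origin and have positive radius.

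A \emph{constraint system} is an equation $C(w,\xi,\D\xi)=0$ for an unknown vector function $\xi$, where $C$ is a polynomial map with rational coefficients and $C(0)=0$. A complex unknown counts as two real ones. Solutions on a disc are required to satisfy $\xi(0)=0$. A \emph{motion of radius $r$} is a bounded $C^1$ function $\xi(t)$, $t\ge0$, with $C(w(t),\xi,\dot\xi)=0$ for some solution $w(t)$ of \eqref{E1} of norm $r$.

An agent \emph{can track amplitude $r$} if some initial state and some bounded measurable input give a bounded state trajectory with $y-w_1\to0$, for some solution $w(t)$ of norm $r$.

\begin{lemma}\label{le2}
From a constraint system one can compute a quadratic agent that satisfies A2) and A3) and has the following properties for $2\le k\le\infty$.
\begin{itemize}
\item[(a)] If the constraint system has a $C^{k+2}$ solution, then \eqref{RE} has a $C^k$ solution.
\item[(b)] If \eqref{RE} has a $C^k$ solution, then the constraint system has a $C^k$ solution whose restriction to each circle is $C^{k+2}$.
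\item[(c)] If the agent can track amplitude $r$, then there is a motion of radius $r$.
\end{itemize}
\end{lemma}

\begin{proof}
Introduce a vector $p$ with one entry for each monomial in $(w,\xi,\xi')$ of degree between $2$ and $\deg C$. Each monomial is the product of a variable and a monomial of lower degree, and $C$ is linear in $(w,\xi,\xi',p)$. This gives a polynomial map $Q$ of degree at most two, with $Q(0)=0$, such that $Q(w,\xi,\xi',p)=0$ exactly when $p$ lists the monomials and $C(w,\xi,\xi')=0$. Here primes label separate variables. The agent has output $y$, inputs $u_0,u_1,u_2$, and dynamics
\begin{equation}\label{quad}
\begin{aligned}
&\dot y=y', && \dot y'=v+u_0, && \dot v=y+|e|^2,\\
&\dot\xi=\xi', && \dot\xi'=-\xi-\xi'+u_1, && \dot p=-p+u_2,\qquad \dot e=-e+Q(y,y',\xi,\xi',p).
\end{aligned}
\end{equation}
In the linearization, the block $(y,y',v)$ is controllable from $u_0$ and observable from $y$. The other states form a Hurwitz block that does not act on the first. Hence A2) and A3) hold.

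(a) Take $(y,y')=w$, $v=-w_2$, $e=0$ and $\xi'=\D\xi$, and let $p$ list the monomials. The inputs $u_0=w_2-w_1$, $u_1=\D^2\xi+\D\xi+\xi$ and $u_2=\D p+p$ are $C^k$.

(b) Equations \eqref{RE} give $(y,y')=w$ and $\D v=w_1+|e|^2$. Integration over each circle shows that $e=0$, and hence $Q=0$. Moreover $\xi'=\D\xi$, and $\D^2\xi=u_1-\xi-\xi'$ is $C^k$.

(c) The state $v$ is bounded and $y$ has time average zero, so $|e|^2$ has time average zero. Hence there are times $t_j\in2\pi\N$, $t_j\to\infty$, with $\int_{t_j}^{t_j+2\pi j}|e|^2\le1/j$. The shifts of the trajectory by $t_j$ are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly on $[0,\infty)$. The limit has $y=w_1$ and $e=0$, and it satisfies those equations of \eqref{quad} that contain no input. Thus $y'=w_2$, $\xi'=\dot\xi$ and $Q=0$.
\end{proof}

\subsection{Keeping a flat function away from zero}

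A $C^\infty$ function is \emph{flat} if its Taylor series at the origin is zero. A \emph{gauge} is a flat function that depends only on $r$ and is positive for $r>0$. A function that is $C^\infty$ off the origin is \emph{tempered} if it and each of its derivatives are bounded by powers of $1/r$ as $r\to0$. The product of a flat and a tempered function is flat.

We also use Hadamard's lemma: if a flat function $F$ vanishes on the line $w_2=0$, then $F/w_2=\int_0^1(\partial_{w_2}F)(w_1,\tau w_2)\,d\tau$ is flat. The next lemma is a radial version of standard facts on flat functions \cite{Tougeron}.

\begin{lemma}\label{le3}
(a) Given finitely many functions $F$ that are $C^\infty$ off the origin, there is a gauge $\eps$ such that all products $\eps F$ are flat.

(b) Given a flat function $F$, there is a gauge $\mu$ such that $F/\mu$ is flat.
\end{lemma}

\begin{proof}
Let $\varphi\ge0$ be smooth and radial, with compact support away from the origin, and equal to $1$ for $1/2\le r\le1$. Put $\varphi_j(w)=\varphi(2^jw)$ and $A_j=\{2^{-j-1}\le r\le2^{-j}\}$. Both gauges have the form $\sum_{j\ge j_0}\delta_j\varphi_j$ with $\delta_j>0$.

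For (a), choose $\delta_j$ so that $\delta_j\varphi_j$ and all $\delta_j\varphi_jF$ have $C^j$ norm at most $2^{-j}$. The series converge in every $C^a$ norm, and each term vanishes near the origin.

For (b), let $b_j$ be the largest integer $b\le j$ with $\|F\|_{C^b(A_j)}\le2^{-jb^2}$. By flatness, $b_j$ exists for large $j$ and tends to infinity. Take $\delta_j=2^{-jb_j}$. Since $\|\varphi_j\|_{C^a}=O(2^{ja})$, the sum $\mu$ is a gauge, and $\mu\ge\delta_j$ on $A_j$. For each fixed $a$,
\[
\|F/\mu\|_{C^a(A_j)}=O\big(2^{-jb_j^2}\delta_j^{-a-1}\big)\to0 .
\]
Hence $F/\mu$ extends to a flat function.
\end{proof}

The first way to exclude zeros uses Euler's divergent series.

\begin{lemma}\label{le4}
Consider the constraint system, with $\mu$ real and $\chi,\nu$ complex,
\begin{equation}\label{euler}
\D\mu=0,\qquad \chi-\ii\omega\,\D\chi-\omega=\mu\nu .
\end{equation}
It has a $C^\infty$ solution in which $\mu$ is a gauge. In every motion of positive radius, $\mu\ne0$.
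\end{lemma}

\begin{proof}
By Borel's lemma there is a $C^\infty$ function $\chi$ with Taylor series $\sum_{j\ge1}(-1)^{j-1}(j-1)!\,\omega^j$. Then $\chi-\ii\omega\D\chi-\omega$ is flat, and Lemma \ref{le3}(b) factors it as $\mu\nu$.

In a motion, $\mu$ is constant. If $\mu=0$, then $\dot\chi=\ii-\ii\chi/\omega$, and so
\[
\frac{d}{dt}\big(\chi e^{-1/\omega}\big)=\ii e^{-1/\omega}.
\]
The right side is periodic with mean $\ii$. This contradicts the boundedness of $\chi$.
\end{proof}

Lemma \ref{le4} provides one particular gauge. To store integers of unrestricted growth we need constraints that admit \emph{every} gauge and still exclude zero.

\begin{lemma}\label{le5}
For each $2\le k\le\infty$ there is a constraint system, containing the equation $\D\eps=0$ for a real unknown $\eps$, with the following properties.
\begin{itemize}
\item[(a)] Every gauge $\eps$ is part of a $C^{k+2}$ solution.
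\item[(b)] If a solution is $C^{k+2}$ along a circle, then $\eps\ne0$ on that circle.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Case $k<\infty$.} Put $a=k+2$. With real unknowns $\phi,\kappa$, take
\begin{equation}\label{finite}
\D\eps=0,\qquad \phi^2=\rho^2w_1^{2a-2}(w_1^2+\eps^2),\qquad \D\kappa=w_1^a\phi .
\end{equation}

(a) Set $\phi=\rho\,G(w_1,\eps(w))$, where $G(b_1,b_2)=b_1^{a-1}\sqrt{b_1^2+b_2^2}$. The function $G$ is homogeneous of degree $a$ and smooth off the origin. Hence $\phi$ is smooth for $r>0$, and its derivatives of order $j\le a$ are $O(r^{a+2-j})$. So $\phi$ is $C^a$. The function $F=w_1^a\phi$ satisfies $F(-w)=-F(w)$. Therefore $\kappa(w)=-\frac12\int_0^\pi F(e^{St}w)\,dt$ is a $C^a$ solution of $\D\kappa=F$.

(b) Suppose $\eps=0$ on the circle. Then $\phi=\pm\rho w_1^a$, with a constant sign on each of the arcs $w_1>0$ and $w_1<0$. If the signs agree, then $w_1^a\phi$ has nonzero mean, contrary to the last equation of \eqref{finite}. If they differ, then $\phi=\pm\rho w_1^{a-1}|w_1|$, which is not $C^a$ along the circle.

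\emph{Case $k=\infty$.} With complex unknowns $\phi,\kappa$, take \eqref{euler} together with
\begin{equation}\label{infinite}
\D\eps=0,\qquad \rho(w_1^2+\eps^2)\D\phi=2(1+\ii\rho)w_1w_2\phi,\qquad \phi=\mu+w_2\kappa .
\end{equation}

(a) Take $\mu,\chi,\nu$ from Lemma \ref{le4} and set
\[
\phi=\mu H^{\lambda+\ii},\qquad H=\frac{w_1^2+\eps^2}{\rho+\eps^2}\in(0,1].
\]
This solves the middle equation. The function $H$ is tempered. A derivative of order $j$ of $H^{\lambda+\ii}$ is a sum of tempered multiples of $H^{\lambda+\ii-j_1}(\log H)^{j_2}$ with $j_1,j_2\le j$. These factors are bounded once $\lambda\ge j+1$. Thus $H^{\lambda+\ii}$ is tempered and $\phi$ is flat. Since $\phi=\mu$ on $w_2=0$, Hadamard's lemma gives a flat $\kappa$.

(b) Suppose $\eps=0$ on the circle. By Lemma \ref{le4}, $\mu\ne0$. Equations \eqref{infinite} give $\phi=\mu(\cos\theta)^{2\lambda+2\ii}$ for $|\theta|<\pi/2$. This function vanishes only to finite order at $\theta=\pi/2$. If it were $C^\infty$ there, Taylor's formula would make $\phi/|\phi|$ converge as $\theta\uparrow\pi/2$. But $\phi/|\phi|=\pm e^{2\ii\log\cos\theta}$ has no limit.
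\end{proof}

\subsection{Programs}

A \emph{program} has real variables $X=(X_0,\dots,X_d)$. It consists of finitely many equations $E(X)=0$, with $E$ a nonconstant polynomial over $\mathbb Q$, and finitely many \emph{rules} of the form
\[
X_j\ne0\ \Longrightarrow\ X_l\in\Z .
\]
Let $\mathcal M\subseteq\R^{d+1}$ be the set of points that satisfy all of them. A \emph{run} is a continuous map $X:[\lambda_0,\infty)\to\mathcal M$, for some $\lambda_0>0$, with $X_0(\lambda)=\lambda$. A run is \emph{smooth} if it is $C^\infty$ and, for each rule, $X_l$ is locally constant on a neighborhood of the support of $X_j$. A smooth run is \emph{tempered} if $X$ and each of its derivatives grow at most polynomially in $\lambda$.

\begin{lemma}\label{le6}
From a program and $2\le k\le\infty$ one can compute quadratic agents $\mathcal A^k$ and $\mathcal B$, satisfying A2) and A3), with the following properties.
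\begin{itemize}
\item[(a)] If there is a smooth run, then $\mathcal A^k\in\SOR(C^k)$. If $\mathcal A^k\in\SOR(C^k)$, then there is a run.
\item[(b)] If there is a tempered run, then $\mathcal B\in\SOR(C^\infty)$. If $\mathcal B\in\SOR(C^2)$, then there is a run.
\item[(c)] If $\mathcal B$ can track amplitude $r>0$, then $\mathcal M$ has a point with $X_0=r^{-2}$.
\end{itemize}
Programs that differ only in an equation $X_1=n$ yield pencils.
\end{lemma}

\begin{proof}
Take real unknowns $\eps$ and $Y=(Y_0,\dots,Y_d)$, and impose
\begin{equation}\label{prog1}
\D Y=0,\qquad \rho Y_0=\eps,\qquad \eps^{\deg E}E(Y/\eps)=0\quad\text{for each equation }E,
\end{equation}
where the last expression is read as a homogeneous polynomial. For each rule add a complex unknown $\zeta$, a real unknown $\vartheta$, and the constraints
\begin{equation}\label{prog2}
\eps\,\D\zeta=\ii Y_l\zeta,\qquad |\zeta|^2=Y_j^2,\qquad \operatorname{Im}\zeta=w_2\vartheta .
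\end{equation}
To define $\mathcal A^k$, add the system of Lemma \ref{le5}. To define $\mathcal B$, add \eqref{euler} and $\eps=\mu$. In both cases apply Lemma \ref{le2}. The equation $X_1=n$ becomes $n\eps-Y_1=0$, which proves the last assertion.

Consider a motion of radius $r>0$ with $\eps\ne0$. The constant vector $X=Y/\eps$ satisfies the equations of the program, and $X_0=r^{-2}$. Suppose $X_j\ne0$ in some rule. Then $\zeta(t)=\zeta(0)e^{\ii X_lt}\ne0$, and $\zeta$ is real at the zeros of $w_2$. These zeros are $\pi$ apart, so $e^{\ii\pi X_l}$ is real and $X_l\in\Z$. Hence $X\in\mathcal M$.

Part (c) now follows from Lemmas \ref{le2}(c) and \ref{le4}. For the second statements of (a) and (b), Lemmas \ref{le1} and \ref{le2}(b) give a solution of the constraint system. It has $\eps\ne0$ on every small circle, by Lemma \ref{le5}(b) or Lemma \ref{le4}. So $Y/\eps$, as a function of $\lambda$, is a run.

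Conversely, let $X$ be a smooth run. For each rule consider the function $X_j(\lambda)e^{\ii X_l(\lambda)\theta}$, read as zero where $X_j=0$. Near each point of the support of $X_j$, the function $X_l$ is a constant integer. So this function is well defined and $C^\infty$ off the origin. For $\mathcal A^k$, use Lemma \ref{le3}(a) to choose a gauge $\eps$ for which
\[
Y=\eps X,\qquad \zeta=\eps X_je^{\ii X_l\theta}
\]
are flat. For $\mathcal B$ and a tempered run, take the gauge $\eps=\mu$ of Lemma \ref{le4}. The same functions are then flat, because the factors of $\eps$ are tempered. In both cases $\operatorname{Im}\zeta$ vanishes on $w_2=0$, and Hadamard's lemma supplies $\vartheta$. This solves \eqref{prog1} and \eqref{prog2}. Lemma \ref{le5}(a) or Lemma \ref{le4} supplies the remaining unknowns, and Lemmas \ref{le2}(a) and \ref{le1} finish the proof.
\end{proof}

A continuous variable cannot pass from one integer to another while remaining an integer. The programs below therefore use two \emph{registers} in turn. Register $b\in\{0,1\}$ consists of a switch $m_b$, a content vector $R^b$ and a vector $V^b$ of slack variables. It is \emph{on} when $m_b\ne0$. We impose $m_0+m_1=1$, together with rules that make $R^b$ an integer vector when $m_b\ne0$. In any run, at least one register is on at each $\lambda$, and its content is locally constant while it is on.

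To impose $E=0$ only while register $b$ is on, write $m_bE=0$. An inequality $E\ge0$ is written as $E-V^2=0$ with a slack variable $V$. A disjunction of equations is written as a product.

Runs are constructed as follows. Let $m_0$ be smooth and $2$-periodic, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ on $[\frac34,\frac54]$. Then $m_b$ is supported within distance $\frac34$ of the integers $l\equiv b\pmod2$. Let $\psi$ be smooth, equal to $1$ on $[-0.8,0.8]$ and supported in $(-0.85,0.85)$. Suppose that for each $l\ge1$ we are given an integer vector $R_l$ and smooth slacks $V_l(\lambda)$ on $|\lambda-l|\le0.85$. To \emph{load $R_l$ at $l$} means to set
\begin{equation}\label{load}
(R^b,V^b)(\lambda)=\sum_{l\equiv b\ (\mathrm{mod}\ 2)}\psi(\lambda-l)\,\big(R_l,V_l(\lambda)\big),\qquad\lambda\ge2 .
\end{equation}
Then $R^b$ is locally constant near the support of $m_b$. When both registers are on, they hold $R_l$ and $R_{l+1}$ for some $l$.

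\subsection{Complexity of the synchronized regulator problem}\label{secmain}

The main result can now be proved.

\begin{theorem}\label{th1}
For the exosystem \eqref{E1} and each $2\le k\le\infty$, the set $\SOR(C^k)$ is $\Sigma^1_1$-complete. It remains so when restricted to a suitable pencil of quadratic agents.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By polynomial approximation, \eqref{RE} has a $C^k$ solution if and only if there are a rational $r_0>0$ and a sequence $(\pi_j,c_j)$ of polynomial maps over $\mathbb Q$, vanishing at $0$, with two properties on $|w|\le r_0$. The residuals of $(\pi_j,c_j)$ in \eqref{RE} are at most $2^{-j}$, and the terms $j$ and $j+1$ differ by at most $2^{-j}$ in the $C^{\min(j,k)}$ norm. For each $j$ these properties are decidable by Tarski's theorem \cite{Tarski}, and so are A2) and A3). By Lemma \ref{le1}, $\SOR(C^k)$ is $\Sigma^1_1$.

\emph{Lower bound.} Take the trees $T_n$ of F2). Code finite sequences computably by natural numbers, so that a child has a larger code than its parent, and identify nodes with their codes. By F1) there is a polynomial $P$ such that, for $n\in\N$ and $U,U'\in\Z$,
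\[
\text{$P(n,U,U',Z)=0$ for some integer vector $Z$}\iff\text{$U$ is a node of $T_n$ with parent $U'$.}
\]
The program has the equation $X_1=n$ and two registers with contents $R^b=(U_b,U_b',Z_b)$. While register $b$ is on, we require
\[
P(X_1,U_b,U_b',Z_b)=0,\qquad U_b\ge X_0 ,
\]
and we say that the node $U_b$ is \emph{held}. We also require
\[
m_0m_1(U_0-U_1')(U_1-U_0')=0 .
\]
So if two nodes are held at once, one is the parent of the other.

Suppose $T_n$ has an infinite branch $\tau_0,\tau_1,\dots$, listed from the root. Then $\tau_l\ge l$. At $l$, load $(\tau_{l+1},\tau_l,Z)$ with a suitable witness $Z$ and the slack $\sqrt{\tau_{l+1}-\lambda}$. This is a smooth run.

Conversely, take any run. Call a node $\tau$ \emph{permanent} if, for all large $\lambda$, every held node has $\tau$ as a prefix. The root is permanent. Let $\tau$ be permanent. For large $\lambda$ the node $\tau$ itself is not held, because held nodes have code at least $\lambda$. Each held node then has exactly one child of $\tau$ as a prefix. Two nodes held at once determine the same child. This child is therefore a locally constant function of $\lambda$ on a half-line. It is constant, so it is permanent. By induction, $T_n$ has an infinite branch.

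By Lemma \ref{le6}(a), the agent $\mathcal A^k$ of this program belongs to $\SOR(C^k)$ exactly when $T_n$ has an infinite branch.
\end{proof}

\begin{remark}
For $k=2$, Theorem \ref{th1} concerns exactly the condition in Theorems 1--3 of \cite{XLW}. Its quantifier ``there exist maps $\pi_i,c_i$'' cannot be traded for finitely many quantifiers over the integers.
\end{remark}

\begin{remark}
Theorem \ref{th1} depends on the exact class. For finite $k$, every agent of the pencil has a $C^{k-1,1}$ solution of \eqref{RE}, with $\eps=0$, $Y=0$ and $\phi=\rho w_1^{k+1}|w_1|$. The upper bound in the next theorem shows that some dependence of this kind is unavoidable. The two lower bounds that follow are insensitive to the order of smoothness.
\end{remark}

\begin{theorem}\label{th2}
For the exosystem \eqref{E1} and each $2\le k<\infty$, the set $\SOR(C^{k,1})$ is $\Sigma^0_2$-complete. Moreover, there is a pencil whose $n$th agent belongs to $\SOR(C^\infty)$ if $W_n$ is finite, and does not belong to $\SOR(C^2)$ otherwise.
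\end{theorem}

\begin{proof}
\emph{Upper bound.} For integers $a,j\ge1$, let $R(a,j)$ say that there are real polynomial maps $(\pi,c)$, of degree at most $j$ in each variable, with two properties on the square $\max(|w_1|,|w_2|)\le1/a$. Their derivatives of order at most $k+1$ are bounded by $a$. Their values at $0$ and their residuals in \eqref{RE} are bounded by $a/\sqrt j$. This statement is decidable by Tarski's theorem.

If a $C^{k,1}$ solution exists, take its Bernstein polynomials on a small square. They have uniformly bounded derivatives up to order $k+1$ and converge in $C^1$ at the rate $O(j^{-1/2})$. Hence $\exists a\,\forall j\,R(a,j)$. Conversely, this statement yields a $C^{k,1}$ solution by the Arzel\`a--Ascoli theorem. By Lemma \ref{le1}, $\SOR(C^{k,1})$ is $\Sigma^0_2$.

\emph{Lower bound.} By F1), write $W_n=\{U\in\N:\exists Z\in\N^{d}\ P(n,U,Z)=0\}$. Let $J:\N^{d+1}\to\N$ be the iterated Cantor pairing polynomial. It is a bijection, and the entries of $J^{-1}(l)$ are at most $l$. The program has the equation $X_1=n$, a variable $B$ with the rule $X_0\ne0\Rightarrow B\in\Z$, and two registers. While a register is on, its content $(U,Z)$ must have nonnegative entries and satisfy
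\begin{equation}\label{test}
(X_0-J(U,Z))^2\le0.81,\qquad\text{and}\qquad \big(P(X_1,U,Z)^2\ge1\ \text{ or }\ U\le B\big).
\end{equation}

If $W_n$ is finite, take a constant integer upper bound $B$ for it and load $J^{-1}(l)$ at $l$. One slack is $\sqrt{0.81-(\lambda-l)^2}$, and the others are constants of size polynomial in $l$. The run is tempered.

Conversely, in any run $B$ is constant. At each large integer $\lambda=l$, a register that is on holds $J^{-1}(l)$. So all but finitely many zeros $(U,Z)\in\N^{d+1}$ of $P(n,\cdot,\cdot)$ have $U\le B$, and $W_n$ is finite. Lemma \ref{le6}(b) gives the pencil. Completeness follows from F3) and the inclusions $\SOR(C^\infty)\subseteq\SOR(C^{k,1})\subseteq\SOR(C^2)$.
\end{proof}

\begin{theorem}\label{th3}
For the exosystem \eqref{E1} there are pencils $\mathcal B_n$ and $\mathcal B_n'$, satisfying A2) and A3), with the following properties.
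\begin{itemize}
\item[(a)] If $n\in\mathcal H$, then $\mathcal B_n\in\SOR(C^\infty)$. Otherwise $\mathcal B_n$ cannot track any positive amplitude.
\item[(b)] If $n\notin\mathcal H$, then $\mathcal B_n'\in\SOR(C^\infty)$. Otherwise there are arbitrarily small positive amplitudes that $\mathcal B_n'$ cannot track.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\mathcal H=\{n:\exists Z\in\N^d\ P(n,Z)=0\}$.

(a) Take the program with $X_1=n$, $P(X_1,Z)=0$ and $Z\ge0$, and with rules that make $Z$ an integer vector when $X_0\ne0$. If $n\in\mathcal H$, there is a run in which all variables except $X_0$ are constant. Otherwise $\mathcal M$ is empty. Apply Lemma \ref{le6}(b) and (c).

(b) Take the program of Theorem \ref{th2} with this $P$, which does not depend on $U$, and delete the alternative $U\le B$ from \eqref{test}. If $n\notin\mathcal H$, the same loading gives a tempered run. If $P(n,Z)=0$ with $Z\in\N^d$, then for every $U\in\N$ the set $\mathcal M$ has no point with $X_0=J(U,Z)$. These values are unbounded, and Lemma \ref{le6} applies again.
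\end{proof}

\begin{remark}
Admit any class of control laws that contains the $C^\infty$ controllers, for instance discontinuous, hybrid or time-varying laws. Require only condition b) of Definition \ref{def1}, with bounded states and inputs. Starting all $w_i$ at one point shows that each agent must then be able to track every small amplitude. By Theorem \ref{th3}, neither the solvable nor the unsolvable instances form an r.e.\ set.
\end{remark}

\begin{remark}
The agents \eqref{quad} have relative degree two, and their linearized regulator problem is solvable. The difficulty comes from one simple transmission zero at the origin, carried by the state $v$. It is not generic. If a term $-\delta v$ with $\delta>0$ is added to $\dot v$, then \eqref{RE} has a smooth solution with $\xi=\xi'=0$ and $p=0$.
\end{remark}

\subsection{Single-input single-output agents}

The agents above have spare inputs. For one input and relative degree one, the output determines the input, and \eqref{RE} reduces to an invariant manifold equation for the zero dynamics. With a nonlinear exosystem, this case is undecidable as well.

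\begin{theorem}\label{th4}
Take the exosystem \eqref{E2} and a graph satisfying A4). There is a computable sequence of polynomial agents of fixed dimension and bounded degree, with one input, one output and relative degree one, that satisfy A2) and A3) and have the following property. The synchronized regulator problem for $N$ copies of the $n$th agent is solvable in class $C^2$ if and only if $n\in\mathcal H$.
\end{theorem}

\begin{proof}
Take $P$ as in the proof of Theorem \ref{th3}, and let $a\ge1$ bound its degree. View $q$ as a row vector. The pair $(S,q)$ is observable, so $S+Lq$ is Hurwitz for some rational $L$. The agent has states $y,v\in\R$, $\hat w\in\R^4$ and $\zeta_1,\dots,\zeta_d\in\mathbb C$. With the abbreviation $e=y+q(\hat w)$, its equations are
\begin{equation}\label{siso}
\begin{aligned}
\dot y&=u+v+\textstyle\sum_j\operatorname{Re}\zeta_j,\\
\dot{\hat w}&=s(\hat w)+Le,\\
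\dot\zeta_j&=\ii\big(j+2+|\zeta_j|^2\big)\zeta_j+e,\qquad j=1,\dots,d,\\
\dot v&=e+\beta(\hat w)^a\,P\Big(n,\frac{|\zeta_1|^2}{\beta(\hat w)},\dots,\frac{|\zeta_d|^2}{\beta(\hat w)}\Big).
\end{aligned}
\end{equation}
The last term is a polynomial without constant or linear part.

\emph{Assumptions.} In the linearization, use $e$ in place of $y$ as a state. It is an integrator driven by $u$, up to state feedback, and it drives the blocks $\hat w,\zeta_j,v$ in parallel. These blocks have the distinct eigenvalues $\pm\ii$, $\pm2\ii$, $\pm(j+2)\ii$ and $0$. Each block is controllable. For the first this holds because $S$ has imaginary spectrum and $S+Lq$ is Hurwitz. So A2) holds.

If $u=0$ and $y=0$ identically in the linearization, then $\hat w$ and $e$ decay exponentially. Hence $(\zeta,v)$ approaches an unforced solution on which $v+\sum_j\operatorname{Re}\zeta_j=0$. Since the frequencies are distinct, that solution is zero. So A3) holds.

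\emph{Let $n\in\mathcal H$.} Choose $Z\in\N^d$ with $P(n,Z)=0$, and let $\theta_1,\theta_2$ be the arguments of $\omega_1,\omega_2$. Put $y=-q(w)$, $\hat w=w$, $v=0$ and
\[
\zeta_j=\sqrt{Z_j}\,|\omega_1\omega_2|^3\exp\big(\ii(j+2-2Z_j)\theta_1+\ii Z_j\theta_2\big).
\]
Each factor $|\omega|^3e^{\ii l\theta}$, $l\in\Z$, is homogeneous of degree three and smooth off zero, so $\zeta_j$ is $C^2$. We have $|\zeta_j|^2=Z_j\beta$, and $\zeta_j$ rotates at the rate $j+2+Z_j\beta$. With $c=-q(s(w))-\sum_j\operatorname{Re}\zeta_j$, this is a $C^2$ solution of \eqref{RE}.

\emph{Conversely, take a $C^2$ solution of \eqref{RE}.} Then $y=-q(w)$. Along a small exosystem orbit, $\delta=\hat w-w$ is bounded on $\R$ and satisfies $\dot\delta=(S+Lq+\Delta(t))\delta$ with $\Delta$ uniformly small. Hence $\hat w=w$ and $e=0$. In particular, $|\zeta_j|$ is constant along orbits.

Consider the tori $|\omega_1|=|\omega_2|$, parametrized by $\beta\in(0,\beta_0)$. For irrational $\beta$ the orbits are dense in the torus. By continuity, $|\zeta_j|^2$ is constant on each of these tori. Call its value $M_j(\beta)$. This function is continuous and tends to zero as $\beta\to0$.

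On a component interval of $\{M_j>0\}$, the map $\zeta_j$ has constant winding numbers $l_1,l_2$ around the two circles of the torus. The mean rate of rotation of $\zeta_j$ along an orbit gives
\[
j+2+M_j(\beta)=l_1+l_2(2+\beta).
\]
So $M_j$ is affine on the interval, with integer slope. It tends to zero at the left end, so it cannot do so at the right end. The interval therefore extends to $\beta_0$, and there is at most one such interval. If its left end is $0$, then $M_j=l_2\beta$ with $l_2>0$. In all other cases $M_j=0$ for small $\beta$.

Thus, for small $\beta$, we have $M_j=Z_j\beta$ with $Z\in\N^d$. Along the orbits of such a torus, $\dot v=\beta^aP(n,Z)$. Since $v$ is bounded, $P(n,Z)=0$ and $n\in\mathcal H$. Lemma \ref{le1} completes the proof.
\end{proof}

\section{Extension to Leader-following case}\label{sec4}

In the leader-following problem of \cite{XLW}, the exosystem $\dot w_0=s(w_0)$ is an extra node $0$ with no incoming edges. The sum in \eqref{copies} starts at $j=0$. Condition b) of Definition \ref{def1} must hold with this $w_0$, for all small initial states including $w_0(0)$. Assumption A4) is replaced by the following one.
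\begin{itemize}
\item[A5)] The switching graph on the nodes $0,1,\dots,N$ satisfies A4).
\end{itemize}

\begin{theorem}\label{th5}
Under A5), Theorems \ref{th1}--\ref{th4} hold for the leader-following problem, with the same agents.
\end{theorem}

\begin{proof}
The network enters the proofs only through Lemma \ref{le1}. For its necessity part, start all $w_i$ at $w_0(0)$. For its sufficiency part, treat the leader as one more copy of the exosystem. The consensus estimate then gives $w_i-w_0\to0$, and the rest is unchanged.
\end{proof}

\section{Illustrative Example}\label{sec5}

The agents in the theorems are large, because they contain a universal Diophantine polynomial. The way integers enter can be seen with seven real states. Take the exosystem \eqref{E1}, a real parameter $a$, and
\[
\begin{aligned}
&\dot y=y',\qquad \dot y'=v+u_0,\qquad \dot v=y+|\vartheta-\zeta|^2+\big(|\zeta|^2-(y^2+y'^2)^3\big)^2,\\
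&\dot\zeta=(\ii a-1)\zeta+\vartheta,\qquad \dot\vartheta=-\vartheta+u_1,
\end{aligned}
\]
where $\zeta,\vartheta,u_1$ are complex. As in Lemma \ref{le2}, A2) and A3) hold for every $a$.

Integrating the regulator equation for $v$ over a circle gives $\vartheta=\zeta$ and $|\zeta|=r^3$. Then $\D\zeta=\ii a\zeta$, and $\zeta$ is single-valued only if $a\in\Z$. For $a\in\Z$, a $C^2$ solution is
\[
(y,y')=w,\quad v=-w_2,\quad \zeta=\vartheta=r^3e^{\ii a\theta},\quad u_0=w_2-w_1,\quad u_1=(1+\ii a)\zeta .
\]
So a network of these agents is solvable in class $C^2$ exactly when $a$ is an integer. Already here, solvability is not described by finitely many polynomial equations and inequalities in the coefficients.

\section{Conclusion}\label{sec6}

The solvability condition of \cite{XLW} cannot be improved to an effective test. For polynomial agents and a sinusoidal reference, it is $\Sigma^1_1$-complete for $C^k$ controllers and $\Sigma^0_2$-complete for $C^{k,1}$ controllers, and the problem remains undecidable for arbitrary control laws with bounded signals. These bounds are attained by quadratic agents with several inputs. For single-input single-output agents of relative degree one, undecidability has been shown for $C^2$ controllers and a nonlinear exosystem. The same question for a linear exosystem is left open, as is the complexity of solvability by real analytic controllers.

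\end{document}
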